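# The Exact Parameter Cost of Cardinality Constraints in PSDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Probabilistic Sentential Decision Diagram (PSDD) is obtained by compiling a constraint along a vtree and attaching parameters to the result. We ask how many parameters a constraint forces, and how many can be saved by choosing a better vtree or by abandoning vtrees. We answer this for the constraint that exactly $k$ of $n$ variables are true. Its compressed PSDD has exactly $k(n-k)$ free parameters under every vtree, and no PSDD has fewer. The same number is the exact minimum over all decomposable circuits, with no vtree and no determinism, once $n$ is large relative to $k$. For arbitrary $k$, it is the minimum up to a factor $1-o(1)$. It follows that the monotone computation of all elementary symmetric polynomials takes exactly $\binom n2$ additions.

## Introduction

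Compiling a logical constraint yields a data structure. Kisa et al. (2014) showed that it also yields a statistical model, the PSDD, whose distributions give positive probability to precisely the models of the constraint. The compiler therefore decides how many parameters must be learned. Its one choice is a vtree, which can change the size of the diagram exponentially (Xue, Choi, and Darwiche 2012). Kisa et al. rely on vtree search to keep the number of parameters low.

This raises a question. How many of these parameters are due to the compiler, and how many are forced by the constraint? We study the question for *exactly $k$ of $n$*, the constraint behind subset selection, and obtain four results.

- Every vtree gives a compressed PSDD with exactly $k(n-k)$ free parameters (Theorem 1).
- No PSDD, compressed or not, has fewer (Theorem 4).
- No decomposable circuit saves more than $\varepsilon\min(k,n-k)^2+O_\varepsilon(1)$ parameters, for any $\varepsilon>0$ (Theorem 5).
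- No decomposable circuit saves even one parameter when $n$ is large relative to $k$ (Theorem 6).

For unrestricted circuits outside the range of Theorem 6, we determine the leading term but not the exact minimum.

We begin with an example and then count the parameters of compressed PSDDs. We next reduce lower bounds to a covering problem, bound that problem, and derive the optimality results. Related work is discussed at the end, and all proofs are in the Appendix.

## Motivation

Suppose a student must take exactly three of six electives $A,\dots,F$. There are 20 legal choices, so a table of their probabilities has 19 free parameters. Table 1 shows what happens when we compile the constraint along three different vtrees.

| Vtree | Parameters at its internal nodes | Total |
|---|---|---|
| $(A,(B,(C,(D,(E,F)))))$ | 1, 2, 3, 2, 1 | 9 |
| $((A,(B,C)),(D,(E,F)))$ | 3, 2, 2, 1, 1 | 9 |
| $((A,B),((C,D),(E,F)))$ | 2, 4, 1, 1, 1 | 9 |

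Table 1: Free parameters, with vtree nodes listed by decreasing size.

The vtree does affect the model. Under the second vtree, the choice among $A,B,C$ is independent of the choice among $D,E,F$ given the number of courses taken from each group. The third vtree makes no such assumption. Yet the total is always nine.

One might still hope to do better with a circuit that splits the courses differently for different students, or that explains one student in several ways. Most of our effort goes into bounding what this can gain.

## The Parameters of a PSDD

A *vtree* is a full binary tree whose leaves are the variables. A normalized *SDD* for a leaf $X$ is $X$, $\neg X$, $\top$ or $\bot$. For an internal vtree node, it is a *decision node* $\bigvee_i p_i\wedge s_i$. The *primes* $p_i$ are consistent, mutually exclusive and exhaustive SDDs for the left child, and the *subs* $s_i$ are SDDs for the right child. In the *compressed* SDD, the subs of each decision node are inequivalent and equivalent nodes are shared. It is unique given the constraint and the vtree (Darwiche 2011).

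A PSDD places a distribution on the elements $(p_i,s_i)$ of each decision node, and on the value of the variable at each terminal $\top$. Elements with an inconsistent sub receive probability zero. We call the other elements *live*. A node is live if it can be reached from the root through live elements.

**Definition 1 (Free Parameters)** *A live decision node with $r$ live elements has $r-1$ free parameters. A live terminal $\top$ has one. Other nodes have none.*

These parameters are conditional probabilities of the induced distribution (Kisa et al. 2014). Their number is therefore the dimension of the model.

We write $\alpha_{k,z}$ for the constraint that, among $n=k+z$ variables, $k$ have value 1 and $z$ have value 0.

**Theorem 1 (Invariance)** *For every vtree, the compressed SDD of $\alpha_{k,z}$ has exactly $kz$ free parameters.*

A score that penalizes dimension, such as BIC, therefore ranks these structures by likelihood alone. We now define their competitors.

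**Definition 2 (Circuit)** *A circuit is a rooted DAG of binary $\wedge$-gates and $\vee$-gates, whose leaves are literals or $\top$. The scope of a node is the set of variables below it. The inputs of every $\wedge$-gate must have disjoint scopes. The cost of a circuit is its number of $\vee$-gates.*

The live part of a PSDD is a circuit whose cost is its number of free parameters: use $r-1$ gates for $r$ live elements, and write $X\vee\neg X$ for a terminal $\top$. In the same way, cost counts the free weights of a sum-product network. Circuits need not be deterministic or follow a vtree, and their $\wedge$-gates are free.

## Tests and Covers

For a circuit $C$, we write $C|\neg x$ for the circuit obtained by setting $x$ to 0 and discarding what is no longer used (see the Appendix). We will bound the number of gates that this removes.

**Definition 3 (Cover)** *The slice $(n_0,n_1)$ consists of the assignments to $N=n_0+n_1$ variables that have $n_0$ zeros and $n_1$ ones. A test splits the variables into two sides. It gives each side a $0$-quota and a $1$-quota, consistent with the side's size and with $(n_0,n_1)$. An assignment passes the test if it meets all quotas exactly. A cover is a family of tests such that every assignment in the slice passes at least one. A family is $c$-proper if all its $c$-quotas are positive.*

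**Theorem 2 (Elimination)** *Let $C$ be a circuit for $\alpha_{k,z}$ with $k\ge1$ and $z\ge2$, and let $x$ be a variable. The slice $(z,k-1)$ on the other variables has a $0$-proper cover with at most $\mathrm{cost}(C)-\mathrm{cost}(C|\neg x)$ tests. Each test has a side that is either a single variable or the scope of an $\vee$-gate with $x$ removed.*

We therefore need to know how small a cover can be. An *arc* is a set of consecutive variables in a cyclic order.

**Theorem 3 (Cover)** *Consider a $0$-proper cover of the slice $(n_0,n_1)$ by $m\le\min(n_0,n_1)$ tests.*

*(a) If all sides are arcs of one cyclic order, then $2m\ge N$.*

*(b) For every $0<\gamma\le1/2$ there is a positive integer $B$, depending only on $\gamma$, such that $2m>(1-\gamma)N-B$.*

Part (b) is the technical core. When $n_0$ is a prime larger than $m$, a short polynomial argument shows that no such cover exists. One would like to fix a few zeros to make $n_0$ prime, but this can exhaust a quota and destroy properness. We show that any such obstruction lets us discard about one test for every two variables fixed. A smallest counterexample thus has no obstruction, and the three-primes theorem then leads to a prime.

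Part (a) is false without arcs. Split eight variables into pairs $P_1,\dots,P_4$. Every assignment with four zeros has exactly two of them in $P_1\cup P_i$ for some $i\in\{2,3,4\}$, so $m=3$ and $N=8$. This is why our method does not give exact bounds in all cases.

## The Optimality of PSDDs

A circuit is *circular* if the scopes of its $\vee$-gates are arcs of one cyclic order. Every PSDD is circular, using the left-to-right order of its vtree.

**Theorem 4 (Circular Circuits)** *Every circular circuit for $\alpha_{k,z}$ has cost at least $kz$. In particular, every PSDD with this base has at least $kz$ free parameters.*

The next two theorems make no structural assumption.

**Theorem 5 (All Circuits)** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that every circuit for $\alpha_{k,z}$ has cost at least*
$$kz-\varepsilon\min(k,z)^2-c_\varepsilon .$$

The minimum cost is thus $(1-o(1))\,k(n-k)$ as $n\to\infty$, uniformly over $0<k<n$.

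**Theorem 6 (Exactness)** *For every $k$ and all sufficiently large $n$, the minimum cost of a circuit for $\alpha_{k,n-k}$ is exactly $k(n-k)$.*

The threshold on $n$ comes from Ramsey's theorem and is very large. No threshold is needed when the circuit must also represent the smaller counts.

**Corollary 1 (Counters)** *For all $0\le k\le n$, the minimum cost of a circuit with $k+1$ roots representing $\alpha_{0,n},\alpha_{1,n-1},\dots,\alpha_{k,n-k}$ is exactly $k(n-k)+\binom k2$.*

Let $e_k$ be the elementary symmetric polynomial of degree $k$ in $n$ variables. A *monotone arithmetic circuit* uses variables, nonnegative constants, and binary additions and multiplications.

**Corollary 2 (Additions)** *Theorems 5 and 6 hold for the number of additions in a monotone arithmetic circuit for $e_k$. Computing all of $e_1,\dots,e_n$ takes exactly $\binom n2$ additions.*

Kisa et al. also experiment with bases read off a dataset. Such a base can be much cheaper than the full constraint.

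**Proposition 1 (Data)** *Let $n\ge2$, and take $d\ge1$ examples that satisfy $\alpha_{k,z}$. Some PSDD with $O(n\log n\log(nd))$ free parameters has a base that implies $\alpha_{k,z}$ and contains all the examples.*

## Related Work

Shen, Choi, and Darwiche (2017) study PSDDs for this constraint as a model of subset selection, with an $O(k^2n)$ bound on the number of parameters. Ahmed et al. (2023) use the standard $O(nk)$ recurrence for gradient estimation. Small CNF encodings of cardinality constraints (Krapivin, Przybocki, and Subercaseaux 2026) need not be decomposable, so our bounds do not apply to them.

Exact lower bounds were known in special settings. Markov (1962) showed that monotone switching-and-rectifier networks for the threshold function need $k(n-k+1)$ contacts. Such networks cannot freely conjoin shared subcomputations. For $k=2$, the bound of $2n-4$ disjunctions in monotone circuits is due to Bloniarz (1979). For $e_k$ with $k\le n/2$, Baur and Strassen (1983) prove an $\Omega(n\log k)$ bound on general circuit size, and Hrubeš and Yehudayoff (2011) prove a $k^{\Omega(\log k)}n$ bound for homogeneous multilinear formulas. We know of no earlier result that gives the number of additions, or its leading constant, for general $k$.

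Extracting covers from decomposable circuits is standard (Bova et al. 2016). Charging a separate cover to each variable goes back to Raz, Shpilka, and Yehudayoff (2008) and to Alon, Kumar, and Volk (2020). The latter obtain an $\Omega(n^2/\log^2n)$ bound for a different polynomial. They also report that Markert and West found the exception on eight variables mentioned above.

Hrubeš et al. (2019) prove a bound of $N/2-o(N)$ for the middle slice when every test asks for equally many zeros and ones on each side. Theorem 3(b) allows other slices and arbitrary quotas, which circuits require. Lemma 3 below is a variant of a lemma of Hegedűs (2010). We also use the cycle method of Katona (1972), and a degree argument in the style of Alon and Füredi (1993).

## Conclusion

For a cardinality constraint, the vtree determines which independences a compressed PSDD assumes, but not how many parameters it has. That number, $k(n-k)$, is optimal among PSDDs and asymptotically optimal among all decomposable circuits. It is exactly optimal among all of them when $n$ is large relative to $k$. We conjecture that this holds for every $k$ and $n$.

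## References

Ahmed, K.; Zeng, Z.; Niepert, M.; and Van den Broeck, G. 2023. SIMPLE: A gradient estimator for $k$-subset sampling. In *ICLR*.

Alon, N., and Füredi, Z. 1993. Covering the cube by affine hyperplanes. *European Journal of Combinatorics* 14.

Alon, N.; Kumar, M.; and Volk, B. L. 2020. Unbalancing sets and an almost quadratic lower bound for syntactically multilinear arithmetic circuits. *Combinatorica* 40.

Baur, W., and Strassen, V. 1983. The complexity of partial derivatives. *Theoretical Computer Science* 22.

Bloniarz, P. 1979. *The Complexity of Monotone Boolean Functions and an Algorithm for Finding Shortest Paths in a Graph*. Ph.D. thesis, MIT.

Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *IJCAI*.

Darwiche, A. 2011. SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*.

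Green, B., and Tao, T. 2010. Linear equations in primes. *Annals of Mathematics* 171.

Hegedűs, G. 2010. Balancing sets of vectors. *Studia Scientiarum Mathematicarum Hungarica* 47.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.

Hrubeš, P.; Natarajan Ramamoorthy, S.; Rao, A.; and Yehudayoff, A. 2019. Lower bounds on balancing sets and depth-2 threshold circuits. In *ICALP*.

Hrubeš, P., and Yehudayoff, A. 2011. Homogeneous formulas and symmetric polynomials. *Computational Complexity* 20.

Katona, G. O. H. 1972. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory B* 13.

Kisa, D.; Van den Broeck, G.; Choi, A.; and Darwiche, A. 2014. Probabilistic sentential decision diagrams. In *KR*.

Krapivin, A.; Przybocki, B.; and Subercaseaux, B. 2026. Near-optimal encodings of cardinality constraints. arXiv:2603.28954.

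Markov, A. A. 1962. On minimal switching-and-rectifier networks for monotone symmetric functions. *Problemy Kibernetiki* 8.

Raz, R.; Shpilka, A.; and Yehudayoff, A. 2008. A lower bound for the size of syntactically multilinear arithmetic circuits. *SIAM Journal on Computing* 38.

Shen, Y.; Choi, A.; and Darwiche, A. 2017. A tractable probabilistic model for subset selection. In *UAI*.

Xue, Y.; Choi, A.; and Darwiche, A. 2012. Basing decisions on sentences in decision diagrams. In *AAAI*.

## Appendix: Proofs

### Theorem 1 (Invariance)

**Proof** Consider a vtree node with $m$ variables, whose children have $m_1$ and $m_2$ variables. Its live SDD nodes state that exactly $j$ of these variables are true, one for each $j$ with $\max(0,m-z)\le j\le\min(m,k)$. Such a node has one live element for each left count $a$ with $\max(0,j-m_2)\le a\le\min(j,m_1)$. Its number of free parameters is therefore
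$$f(j)=j-\max(0,j-m_1)-\max(0,j-m_2).$$
Note that $f(j)=f(m-j)$ and $f(m)=0$.

Let $T(s)=s(s-1)/2$ for $s\ge0$, and $T(s)=0$ for $s<0$. For $s\le m$,
$$\sum_{0\le j<s}f(j)=T(s)-T(s-m_1)-T(s-m_2).$$
Taking $s=m$ gives the sum over all $j$. Taking $s=m-z$ gives the sum over $j<m-z$. By symmetry, $s=m-k$ gives the sum over $j>k$. The last two ranges are disjoint, so the vtree node contributes $G(m)-G(m_1)-G(m_2)$, where
$$G(m)=T(m)-T(m-k)-T(m-z).$$
Since $G(1)=0$, a subtree with $m$ leaves contributes $G(m)$ in total. Finally, $G(n)=T(k+z)-T(z)-T(k)=kz$. □

### Theorem 2 (Elimination)

We first record a property of circuits. A *proof tree* of a node is obtained by unfolding the circuit from that node, keeping both inputs of each $\wedge$-gate and one input of each $\vee$-gate. Its leaves form a consistent partial assignment.

**Lemma 1** *In a circuit for $\alpha_{k,z}$, all proof trees of a node $g$ assign the whole scope of $g$ and have the same number $z_g$ of zeros.*

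**Proof** A proof tree of the root implies $\alpha_{k,z}$. It assigns every variable, since flipping one variable of a model gives a non-model. Node $g$ occurs in some such tree, and its subtree there can be replaced by any other proof tree of $g$. Hence all proof trees of $g$ assign the same variables and the same number of zeros. □

Let $\rho$ be a partial assignment consistent with $\alpha_{k,z}$. Keep the wires that occur in root proof trees agreeing with $\rho$. An $\vee$-gate is *active* for $\rho$ if both its input wires are kept. We obtain $C|\rho$ by bypassing the $\vee$-gates with one kept input and replacing the literals of $\rho$ by $\top$.

Every kept leaf agrees with $\rho$, so the proof trees of $C|\rho$ are exactly those of $C$ that agree with $\rho$. Thus $C|\rho$ represents the conditioned constraint, and its $\vee$-gates are the active gates. Their scopes lose only the variables of $\rho$. Conditioning can be done one variable at a time.

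**Proof of Theorem 2** Call a node *marked* if the leaf $\neg x$ lies at or below it. Marked nodes have $z_g\ge1$, and the root is marked. A *boundary gate* is an $\vee$-gate with exactly one marked input. Let $b_1$ count the boundary gates with $z_g<z$, and $b_2$ those with $z_g=z$. Call a node *heavy* if it is unmarked and $z_g=z$. Let $h$ count the heavy $\vee$-gates.

By Lemma 1, a root proof tree that uses the unmarked input wire of a boundary gate sets $x=1$. So does one that passes through a heavy node. Boundary gates and heavy $\vee$-gates are therefore inactive for $\neg x$, and
$$\mathrm{cost}(C)-\mathrm{cost}(C|\neg x)\ge b_1+b_2+h.$$

A *fork* is a heavy $\wedge$-gate with no heavy input. Let $f$ count the forks, and let $a$ count the other heavy $\wedge$-gates, each of which has exactly one heavy input. No leaf is heavy, since $z\ge2$.

Every heavy node has a parent, which also has $z$ zeros. If this parent is marked, it is not an $\wedge$-gate, as its other input would contribute a further zero. So the parent is heavy or is counted by $b_2$. Counting the wires from parents to heavy nodes gives $h+a+f\le b_2+2h+a$. Hence $f\le b_2+h$.

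We now select at most $b_1+f$ nodes. First select the boundary gates counted by $b_1$. Next, for each fork, take one of its inputs, which has between $1$ and $z-1$ zeros. Descend from it through $\wedge$-gates, always to an input with at least one zero. Select the $\vee$-gate or negative literal that is reached. It occurs in every proof tree through the fork.

Each selected node $g$ has $0<z_g<z$ and occurs in a root proof tree with $x=1$. It therefore defines a $0$-proper test, which asks for $z_g$ zeros in the scope of $g$ with $x$ removed.

To see that these tests form a cover, take a proof tree of any model with $x=1$ and follow marked nodes from the root. The tree does not contain $\neg x$, so we reach a boundary gate whose unmarked input is chosen. Either this gate is selected, or that input is heavy and we can follow heavy nodes down to a fork. In both cases the tree contains a selected node, and the model passes its test. □

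### Theorem 3 (Cover)

We need some notation and three lemmas. Fix a family of $m$ tests and a value $c\in\{0,1\}$. "Quota" will mean $c$-quota. Let $R$ be a set of at most $n_c$ variables, which we intend to set to $c$.

- $R$ *reaches* a side $Z$ with quota $t$, and its test, if $|R\cap Z|\ge t$. If $|R|<n_c$, it reaches at most one side of each test.
- $R$ *breaks* the test if $|R\cap Z|>t$ for some side.
- A test is *tight* for $R$ if it is reached but not broken.
- $R$ is *clean* if no test is tight for it.

Let $\kappa(R)$ and $\tau(R)$ count the broken and the tight tests. Both $\kappa$ and $\kappa+\tau$ are monotone in $R$. Define
$$\phi(R)=2\kappa(R)+\tau(R)-|R|.$$

Setting a clean set $V$ to $c$ leaves a $c$-proper *residual family* of $m-\kappa(V)$ tests on the other variables. This preserves being a cover, being $(1-c)$-proper, and having arcs as sides. If $\phi_V$ denotes the function $\phi$ of the residual family, then
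$$\phi(V\cup R)=\phi(V)+\phi_V(R).\tag{1}$$
Moreover, $V\cup R$ is clean whenever $R$ is clean in the residual family.

**Lemma 2** *If the family is $(1-c)$-proper and $|R|+m\le n_c$, there is a clean $V\supseteq R$ with $|V|-\kappa(V)\le|R|$ and $\phi(V)\ge\phi(R)$.*

**Proof** Start with $V=R$. While some test is tight, add one more variable from a reached side. Such a variable exists because the side has a positive $(1-c)$-quota. The step raises $|V|$ by one, raises $\kappa$ by at least one, and does not lower $\kappa+\tau$. Both inequalities are preserved, and $|V|\le|R|+m\le n_c$ throughout. □

**Lemma 3** *Let $p$ be prime and $d<p$. Let $Z_1,\dots,Z_d$ be sets and $t_1,\dots,t_d$ integers with $0<t_i<p$. Every set $R$ with $|R|\ge p+d$ has a $p$-subset $T$ such that $|T\cap Z_i|\ne t_i$ for all $i$.*

**Proof** We may assume $|R|=p+d$. Sum the polynomial $\prod_i\big(\sum_{x\in Z_i\cap R}y_x-t_i\big)$ over the indicator vectors of all $p$-subsets of $R$. A monomial in $s$ distinct variables contributes its coefficient $\binom{p+d-s}{d}$ times. Modulo $p$, this binomial is $0$ for $1\le s\le d$ and $1$ for $s=0$. The sum is thus congruent to $\prod_i(-t_i)\not\equiv0$, so some summand is nonzero. □

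**Lemma 4** *Let the family be $c$-proper. Let $p$ be a prime and $K$ an integer with $2\le K\le p$ and $Kp<n_c$. If $\phi(R)<-|R|/K$ whenever $p\le|R|\le Kp$, then there is a clean set of size $p$.*

**Proof** We start with a claim. For every $p$-set $T$ and every set $D$ disjoint from it with $|D|\ge(K-1)p$, there is $F\subseteq D$ such that $R=T\cup F$ satisfies
$$|R|\le Kp,\qquad\kappa(R)<p,\qquad|F|>\kappa(R)+\tau(R).\tag{2}$$

Add variables of $D$ to $T$ one at a time, giving sets $R_j$ of size $p+j$ for $0\le j\le(K-1)p$. Suppose none satisfies (2).

- If $\kappa(R_j)<p$ for all $j$, the last set $R$ has $\kappa+\tau\ge(K-1)p$. Then $\phi(R)\ge-p=-|R|/K$.
- Otherwise, let $j$ be the first index with $\kappa(R_j)\ge p$. Then $\kappa(R_j)+\tau(R_j)\ge j-1$, because $j=0$ or $R_{j-1}$ fails (2). So $\phi(R_j)\ge p+(j-1)-(p+j)=-1\ge-|R_j|/K$.

Both cases contradict the hypothesis, which proves the claim.

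Call a $p$-set *good* if every test tight for it has quota $p$ on its reached side. We next show that a good set exists. Apply the claim to any $p$-set and its complement. For each test tight for $R$, delete from $R$ one variable of its reached side. More than $p+\kappa(R)$ variables remain, and they reach only tests broken by $R$. Apply Lemma 3 to these variables and to those reached sides of broken tests whose quota is below $p$. The resulting $p$-set is good.

Now choose a good set $T$ with the fewest tight tests, and suppose it has one. The reached side $Z$ of this test contains $T$. Its other side $D$ has at least $n_c-p>(K-1)p$ variables. Apply the claim to $T$ and $D$, and write $\kappa=\kappa(R)$.

If a test is tight for $R$ but not for $T$, its reached side meets $F$. Delete one such variable from $F$ for each of these tests. The remaining set $F'$ has at least $\kappa+1$ variables. Define
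$$P(y)=\prod_i\Big(\sum_{x\in Z_i}y_x-t_i\Big),$$
where the product is over the tests that are broken by $R$ and not tight for $T$, with reached sides $Z_i$ and quotas $t_i$. Then $P$ has degree at most $\kappa$ and is nonzero at the indicator vector of $T$.

Since $\kappa+1\le p$, we can choose $\kappa+1$ disjoint pairs, each with one variable in $T$ and one in $F'$. For $s\in\{0,1\}^{\kappa+1}$, let $T_s$ result from $T$ by swapping the pairs that $s$ selects. The value $P(T_s)$ is a polynomial of degree at most $\kappa$ in $s$, so
$$\sum_s(-1)^{|s|}P(T_s)=0.$$
Hence $P(T_s)\ne0$ for some $s\ne0$.

Any test tight for this $T_s$ is reached by $R$. By the construction of $F'$ and $P$, it must be tight for $T$ as well, and on the same side. So $T_s$ is good. But $T_s\not\subseteq Z$, so $T_s$ has fewer tight tests than $T$. This contradiction shows that $T$ is clean. □

We also use the following form of Vinogradov's theorem. It follows from Corollary 1.7 of Green and Tao (2010), applied to the forms $a$, $b$ and $q-a-b$.

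**Fact (Three Primes)** *Fix $\beta_1,\beta_2,\eta>0$ with $\beta_1+\beta_2<1$. Every sufficiently large odd $q$ is a sum of primes $p_1+p_2+p_3$ with $|p_i/q-\beta_i|\le\eta$ for $i=1,2$.*

**Proof of Theorem 3** Apply Lemma 2 with $c=1$ and $R=\emptyset$, and pass to the residual cover. This removes at least as many tests as variables. It preserves $m\le\min(n_0,n_1)$ and does not decrease $N-2m$ or $(1-\gamma)N-2m$. We may therefore assume that the cover is proper for both values. In particular, $n_0,n_1\ge2$.

*(a)* Consider the $N$ assignments whose zeros form an arc. Each changes value at exactly two places around the cycle. If it passes a test, both sides contain both values, so each side contains exactly one change. The quotas then determine the assignment, once we know whether the first side starts with zeros or with ones. Each test is thus passed by at most two of these assignments, and $N\le2m$.

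*(b)* Let $B$ be large in terms of $\gamma$. Call a cover *bad* if it is proper for both values, has $m\le\min(n_0,n_1)$, and satisfies $(1-\gamma)N-2m\ge B$. Suppose a bad cover exists, and take one with $N$ minimal. Choose $c$ with $n_c\ge N/2$. Then $n_c-m>\gamma N/2$. We claim that
$$\phi(R)<-\gamma|R|\quad\text{whenever }0<|R|\le\gamma N/2.\tag{3}$$

If $R$ violates (3), Lemma 2 gives a nonempty clean $V$ with $\phi(V)\ge-\gamma|V|$. Pass to its residual cover. The quantity $n_c-m$ drops by at most $|R|$ and stays nonnegative, while $n_{1-c}-m$ does not drop. The quantity $(1-\gamma)N-2m$ changes by
$$2\kappa(V)-(1-\gamma)|V|=\phi(V)+\gamma|V|\ge0.$$
This is a smaller bad cover, which proves (3).

Let $K=\lceil2/\gamma\rceil$. We next show that a clean set $V$ extends to a clean set of size $|V|+p$, for any prime $p$ with
$$p\ge K,\qquad|V|\le p/K,\qquad(K+1)p\le\gamma N/2.\tag{4}$$
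Let $R$ be disjoint from $V$ with $p\le|R|\le Kp$. By (1), (3) and $\phi(V)\ge-|V|$,
$$\phi_V(R)<-\gamma|R|+|V|\le-|R|/K.$$
Since also $Kp<n_c-|V|$, Lemma 4 applies to the residual family and gives the extension.

Choose $e\in\{0,1\}$ so that $n_c-e$ is odd. There is a clean set of size $e$: the empty set is clean by properness, and every singleton is clean by (3). Put
$$\beta_2=\frac{\gamma}{4(K+1)},\qquad\beta_1=\frac{\beta_2}{2K},\qquad\eta=\frac{\beta_1}{10}.$$
As $n_c\ge B/2$ is large, the Fact gives $n_c-e=p_1+p_2+p_3$. Condition (4) then holds for $|V|=e$ with $p=p_1$, and for $|V|=e+p_1$ with $p=p_2$. We obtain a clean set of size $e+p_1+p_2\le\gamma N/2$.

Its residual cover has at most $m$ tests. Exactly $p_3$ variables must still take value $c$, and $p_3\ge n_c-\gamma N/2>m$. All quotas lie strictly between $0$ and $p_3$, and $p_3+n_{1-c}\ge p_3+m$ variables remain. Lemma 3, applied to one side of each test, gives an assignment that passes no test. This is a contradiction. □

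### Theorem 4 (Circular Circuits)

Define the *saving* of a circuit $C$ for $\alpha_{k,z}$ as $\sigma(C)=kz-\mathrm{cost}(C)$. Our lower bounds are trivial if $k=0$ or $z=0$, and negating all literals exchanges $k$ and $z$. So assume $1\le k\le z$. If $z\ge2$, let $m$ be the size of the cover in Theorem 2. Then
$$\sigma(C)\le\sigma(C|\neg x)+k-m.\tag{5}$$
If $m<k$, Theorem 3 applies to this cover, with $N=n-1\ge2k-1$.

**Proof of Theorem 4** We use induction on $n$. If $k=z=1$, there are two models, so an $\vee$-gate is needed. Otherwise, the sides of the cover are arcs. If $m<k$, Theorem 3(a) gives $2m\ge2k-1$, which is impossible. Hence $m\ge k$. Since $C|\neg x$ is circular, (5) gives $\sigma(C)\le\sigma(C|\neg x)\le0$. □

### Theorem 5 (All Circuits)

**Proof** Let $\gamma=\min(\varepsilon/5,1/2)$, and take $B$ from Theorem 3(b). If $m<k$ in (5), then $2m>(1-\gamma)(n-1)-B$. This implies
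$$k-m\le\gamma k+B\qquad\text{and}\qquad n\le4k+2B.\tag{6}$$
Remove variables one at a time, always reducing the larger of the two counts, until both counts equal one. The final saving is at most one. The smaller count never exceeds its initial value $k$. By (6), at most $4k+2B$ steps have a positive last term in (5), and each such term is at most $\gamma k+B$. Therefore
$$\sigma(C)\le1+(4k+2B)(\gamma k+B)\le\varepsilon k^2+c_\varepsilon$$
for a suitable constant $c_\varepsilon$. □

### Theorem 6 (Exactness)

**Proof** Theorem 1 gives the upper bound. For the lower bound, fix $k\ge1$ and take $B$ for $\gamma=1/2$. Choose $M\ge4k+2B$ with $2^{M-2k}\ge kM$. Suppose $\sigma(C)>0$. We will find a circular restriction of $C$ with positive saving.

For a set $U$ of at least $M$ variables, let $C_U$ result from setting all other variables to 0. We say that its $\vee$-gates are *active on $U$*. By (5) and (6), $\sigma(C_U)>0$. In particular, fewer than $k|U|$ gates are active on $U$.

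Order the variables linearly. The *word* of a gate on $U$ is the indicator vector of its scope, read along $U$. A *change* is a pair of consecutive unequal letters. Color each $M$-set $U$ by the set of words of the gates active on it. The number of colors depends only on $M$. By Ramsey's theorem, for any $L$ and all large $n$, there is a set $H$ of $L$ variables whose $M$-subsets all have the same color $W$. Note that $|W|<kM\le2^{M-2k}$.

We first bound the number of changes of a gate $g$ that is active on $H$. Two proof trees witness its activity. Their ones lie in a set $Q\subseteq H$ of size $2k$, and $g$ is active on every $M$-set containing $Q$. The set $Q$ cuts $H$ into at most $2k+1$ gaps. Suppose the word of $g$ has $2M$ changes within one gap. Then every word of length $M-2k$ is a subsequence of that gap. Adding the corresponding variables to $Q$ gives $2^{M-2k}$ different words in $W$, which is too many. So $g$ has at most $a=2M(2k+1)+4k$ changes on $H$.

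Now suppose some $w\in W$ has three changes. It then has changes at positions $(i,i+1)$ and $(j,j+1)$ with $j\ge i+2$. Take any $s,t$ with $M\le s$ and $s+M\le t\le L-M$. There is an $M$-set $U\subseteq H$ whose elements numbered $i,i+1,j,j+1$ are the elements of $H$ numbered $s,s+1,t,t+1$. Some gate active on $U$ has word $w$. That gate is active on $H$, where it has changes at $s$ and at $t$.

There are at least $(L-3M)^2/2$ such pairs $(s,t)$. The gates active on $H$ account for fewer than $kLa^2$ pairs. This is a contradiction if $L$ is large in terms of $k$.

Hence every word in $W$ has at most two changes, and describes an arc when the order is closed into a cycle. For any $M$-set $U\subseteq H$, the circuit $C_U$ is then circular and has positive saving. This contradicts Theorem 4. □

### Corollary 1 (Counters)

**Proof** Take $r\ge2$ blocks of $n$ variables, and a vtree in which each block is a subtree. Consider the compressed SDD for $\alpha_{k,rn-k}$. Within each block, its live part represents exactly the counts $0,\dots,k$. By the proof of Theorem 1, this part costs
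$$G(n)=T(n)-T(n-k)=k(n-k)+\tbinom k2 .$$
This gives the upper bound. If a cheaper circuit existed, substituting it in every block would give a circuit for $\alpha_{k,rn-k}$ with saving at least $r$. For large $r$, this contradicts Theorem 5. □

### Corollary 2 (Additions)

**Proof** Take a monotone arithmetic circuit, and remove the gates that compute zero or feed no output. Nothing cancels and the outputs are multilinear, so the inputs of each multiplication use disjoint variables. Replace additions by $\vee$, multiplications by $\wedge$, and positive constants by $\top$.

Conjoin each input of an $\vee$-gate with the negative literals of the variables in the gate's scope that the input lacks. Pad each output to all $n$ variables in the same way. An output computing $e_j$ now represents $\alpha_{j,n-j}$, and the cost is at most the number of additions. The lower bounds follow.

Conversely, take the live part of a compressed SDD, replace negative literals by 1, and read the gates as arithmetic. Each model has one proof tree, so every monomial has coefficient 1. This gives the upper bounds. □

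### Proposition 1 (Data)

**Proof** Assign the variables at random to the leaves of a balanced vtree, and let $s_m=\sqrt{m\ln(4nd)/2}$. Fix an example and an internal node with $m$ leaves. By Hoeffding's (1963) inequality for sampling without replacement, the number of ones below the node differs from $mk/n$ by more than $s_m$ with probability at most $2e^{-2s_m^2/m}=1/(2nd)$. So some vtree has no such deviation for any example or internal node.

Take as base the conjunction of $\alpha_{k,z}$ with all these bounds. In its compressed SDD, a live element at a vtree node is determined by the counts at the two children. A vtree node with $m$ leaves therefore has $O(m\log(nd))$ live elements. Summing over the $O(\log n)$ levels gives the bound. □
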